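# Smooth Tuning-Free Optimal Consensus with Shared Constraints Under Balanced Directed Graphs: The Exact Number of Communicated Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many variables agents must exchange to solve a constrained optimal consensus problem on an unknown balanced directed graph. The agents minimize $\sum_i f_i(x)$ over $x\in\mathbb R^p$ subject to $q\le p$ shared equations $\sum_i(B_ix-d_i)=0$. The costs are strongly convex and the leading square block of each $B_i$ has positive definite symmetric part, with known moduli. We consider all smooth time-invariant protocols, with arbitrary nonlinearities and finite-dimensional memory, in which identical agents receive weighted averages of their neighbors' messages. A protocol is *tuning-free* if, on every strongly connected balanced graph, it returns to the exact solution after changes of the data and converges exponentially near the equilibria it can approach. For quadratic costs, the least number of scalars that such a protocol sends per agent and iteration is exactly
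$$p+pq-\frac{q(q+1)}2 .$$
On undirected graphs, $p+q$ scalars suffice. The minimum is attained by a distributed Gaussian elimination with constant gain $1/2$. This algorithm also converges for non-quadratic costs with Lipschitz gradients and, under Slater's condition, with private compact convex set constraints.

## 1 INTRODUCTION

Many distributed optimization algorithms transmit virtual variables, such as multipliers or gradient estimates, along with the decision variable. A recurring goal is to remove them. The paper *Distributed Constrained Optimal Consensus Under a Directed Graph*, cited below as (DCOC), proposes constant step-size algorithms for balanced directed graphs that exchange only the $p$ coordinates of the relative state. Every constraint there is private: some agent knows it completely.

We ask how far this economy can go. The simplest further constraint is a linear equation whose coefficients are sums of private data. Examples are a moment constraint on pooled samples and, when $q=p$, a linear system assembled from local contributions. Multiplier methods suggest that each such equation costs one more variable. We show that, on unknown directed graphs, the $j$-th equation costs exactly $p-j$ more variables. The extra cost is forced by stability.

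### 1.1 RELATED WORK

**Optimization without shared constraints:** Zero-gradient-sum dynamics (Lu & Tang, 2012) and integral feedback (Kia et al., 2015) exchange $p$ variables. Li et al. (2021) show by passivity that, on balanced directed graphs, the gain can be chosen from degree bounds without any eigenvalue of the graph. (DCOC) adds private constraints and treats the result as a leaderless consensus problem. Lemma 2.3 is a discrete-time version of these ideas.

**Shared equations and saddle points:** On undirected graphs, splitting methods solve monotone problems with one vector per round (Malitsky & Tam, 2023), including with network-independent steps (Tam et al., 2025). For directed graphs, the closest algorithmic work is Srivastava & Cortés (2021), which solves summed linear systems exponentially fast for suitably chosen gains. One can also average all problem data and solve locally, as in Xiao et al. (2005). None of these works determines how many variables are necessary.

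**Lower bounds:** Gharesifard & Cortés (2014) show that a particular saddle-point flow can diverge on a balanced directed graph. Tegling et al. (2023) show that certain linear consensus laws lose stability as the network grows. Abelson (1980) and Luo & Tsitsiklis (1993) count real messages in smooth computations that terminate, which gives no bound per iteration for a convergent process. The idea that stability can require more information than the description of an equilibrium comes from mathematical economics (Saari & Simon, 1978; Jordan, 1987). Our last step uses numerical ranges in a normed space, in the manner of Lumer (1961).

### 1.2 CONTRIBUTION

Let
$$m^*(p,q)=p+(p-1)+\dots+(p-q)=p+pq-\frac{q(q+1)}2 .$$

**Algorithm:** Under Assumptions 2.1 and 2.4, an algorithm with $m^*$ communicated variables converges exponentially with no network-dependent parameter (Theorem 3.1). With private compact convex sets and Slater's condition, it converges with the same number of variables.

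**Lower bound:** No smooth time-invariant protocol that is tuning-free in the sense of Definition 2.5 uses fewer than $m^*$ variables (Theorem 4.3). This holds even for quadratic data in an arbitrarily small open set. The protocol may be nonlinear and may use its data in any smooth way. Its messages need not reach consensus, and it need not have a conservation law.

**Effect of direction:** In the same model, $p+q$ variables suffice on undirected graphs (Proposition 3.2). For $q$ proportional to $p$, one-way links therefore raise the message size from $\Theta(p)$ to $\Theta(p^2)$.

## 2 BACKGROUND AND PROBLEM STATEMENT

### 2.1 GRAPH THEORY

Agent $i$ hears agent $j$ with weight $a_{ij}\ge0$.

**Assumption 2.1** *The matrix $\mathcal A=[a_{ij}]\in\mathbb R^{n\times n}$, $n\ge1$, is doubly stochastic and irreducible.*

We call such a matrix a *network*. Every strongly connected balanced graph with weighted degrees at most one gives a network after self-loops are added. Let $L=I-\mathcal A$, acting blockwise on stacked vectors. Since $\|\mathcal A\|\le1$,
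$$\|L\mu\|^2\le2\langle\mu,L\mu\rangle .\tag{1}$$

### 2.2 MAIN LEMMAS

The next lemma collects two published results.

**Lemma 2.2** *(a) (Nagumo's theorem; Brezis, 1970) Let $\mathcal C$ be relatively closed in an open set, and let $v(\eta,\tau)$ be a smooth vector field there. Suppose that $\operatorname{dist}(\eta+\varepsilon v(\eta,\tau),\mathcal C)=o(\varepsilon)$ as $\varepsilon\downarrow0$, for all $\eta\in\mathcal C$ and all $\tau$. Then forward integral curves starting in $\mathcal C$ stay in $\mathcal C$.*

*(b) (Rota & Strang, 1960; Berger & Wang, 1992) Suppose that every finite product of two given complex matrices has spectral radius at most one. For each $\delta>0$, there is a vector norm in which both have operator norm at most $1+\delta$.*

**Lemma 2.3** *Let each $g_i$ be 1-strongly convex with Lipschitz gradient, and let $\varphi_i(w)=\operatorname{argmin}_\xi\{g_i(\xi)-\langle w,\xi\rangle\}$. Suppose that $\sum_iw_i(0)=0$ and*
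$$w(k+1)=w(k)-\tfrac12L\mu(k),\qquad \|\mu(k)-\varphi(w(k))\|\le C\rho^k(1+\|w(k)\|),$$
*where $\rho<1$. Then $w(k)$ converges exponentially, and every $\mu_i(k)$ converges exponentially to $\operatorname{argmin}\sum_ig_i$.*

*Proof:* The sum of conjugates $V(w)=\sum_ig_i^*(w_i)$ has the 1-Lipschitz gradient $\varphi$. By (1),
$$V\big(w-\tfrac12L\varphi(w)\big)\le V(w)-\tfrac18\|L\varphi(w)\|^2.\tag{2}$$
On the invariant subspace $\sum_iw_i=0$, the function $V$ is strongly convex. Its gradient there is $\varphi$ minus its mean, with norm at most a constant times $\|L\varphi\|$. At the minimizer $w^*$, all $\varphi_i(w_i^*)$ agree and minimize $\sum_ig_i$.

On this subspace, $D=(V-V(w^*))^{1/2}$ is Lipschitz and comparable to $\|w-w^*\|$. Hence (2) gives $D(k+1)\le\vartheta D(k)+C'\rho^k(1+D(k))$ for some $\vartheta<1$. ∎

### 2.3 PROBLEM STATEMENT

Fix $p\ge1$ and $0\le q\le p$. Agent $i$ knows $f_i$, $B_i\in\mathbb R^{q\times p}$, $d_i\in\mathbb R^q$ and $\Omega_i\subseteq\mathbb R^p$. The problem is
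$$\min\sum_{i=1}^nf_i(x)\quad\text{s.t.}\quad\sum_{i=1}^n(B_ix-d_i)=0,\quad x\in\bigcap_{i=1}^n\Omega_i.\tag{3}$$

**Assumption 2.4** *Each $f_i$ is 1-strongly convex with Lipschitz gradient. The leading $q\times q$ block $B_i'$ of $B_i$ satisfies $B_i'+B_i'^T\succeq2I$.*

Any known positive moduli can be scaled to one.

For the lower bound we only need $\Omega_i=\mathbb R^p$ and $f_i(x)=\frac12x^TH_ix-b_i^Tx$. Let $\Theta$ be the open set of data $\theta=(H,b,B,d)$ with $H=H^T\succ I$ and $B'+B'^T\succ2I$, and let $n_\theta$ be its dimension. Put
$$S(\theta)=\begin{pmatrix}H&B^T\\B&0\end{pmatrix},\qquad r(\theta)=\begin{pmatrix}b\\d\end{pmatrix},\qquad x^*(\theta)=(I\ \ 0)\,S(\theta)^{-1}r(\theta).$$
The solution of (3) is then $x^*(\sum_i\theta_i)$.

### 2.4 PROTOCOLS

Let $\Theta'\subseteq\Theta$ be nonempty and open. A *protocol with $m$ variables* consists of an initial state $z^\circ\in\mathbb R^{n_z}$ and $C^\infty$ maps $h,F,O$ on $\mathbb R^{n_z}\times\mathbb R^m\times\Theta'$. Every agent starts at $z^\circ$ and runs
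$$\mu_i=h(z_i,y_i,\theta_i)\in\mathbb R^m,\quad y_i=\sum_ja_{ij}\mu_j,\quad z_i^+=F(z_i,y_i,\theta_i),\quad x_i=O(z_i,y_i,\theta_i).\tag{4}$$
Receiving $y_i$ is equivalent to measuring the relative message $\sum_ja_{ij}(\mu_j-\mu_i)$. Component $\ell$ of $h$ may depend only on components $1,\dots,\ell-1$ of $y_i$. An iteration may thus contain several successive exchanges, and $m$ counts all scalars sent in it. The memory size $n_z$ is arbitrary.

On a given network, let $\Psi(z,\theta)=(z^+,\theta)$ be the update of the stacked configuration. Let $\mathcal R$ be the set of configurations $(z(k),\theta(k))$ produced by arbitrary data sequences in $\Theta'$. Let $\mathcal E=\overline{\mathcal R}\cap\operatorname{Fix}\Psi$, with closure taken in $(\mathbb R^{n_z}\times\Theta')^n$.

**Definition 2.5** *A protocol is tuning-free on $\Theta'$ if both of the following hold on every network.*

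*(E) Exactness. For every eventually constant data sequence, the state converges and all outputs $x_i$ converge to the solution for the final data.*

*(S) Local exponential convergence. Each $e\in\mathcal E$ has an open neighborhood $U$ and constants $C$ and $\rho<1$ such that, for $\eta\in U$, the limit $\Psi^\infty(\eta)=\lim_k\Psi^k(\eta)$ exists and*
$$\|\Psi^k(\eta)-\Psi^\infty(\eta)\|\le C\rho^k\operatorname{dist}(\eta,\operatorname{Fix}\Psi),\qquad k\ge0.$$

The neighborhood and the constants may depend arbitrarily on the network and on $e$.

## 3 DISTRIBUTED OPTIMAL CONSENSUS ALGORITHM WITH SHARED CONSTRAINTS

### 3.1 ALGORITHM DESIGN

Each shared equation eliminates one coordinate of $x$, and the agents agree on the elimination formulas by integral feedback. Agent $i$ stores vectors $w_i^\ell\in\mathbb R^{p+1-\ell}$, $\ell=1,\dots,q+1$, which are initially zero.

In every iteration it sets $Z_i^0=I_{p+1}$. For $\ell=1,\dots,q$, it lets $v_i^\ell\in\mathbb R^q$ consist of the first $q$ entries of the first column of $Z_i^{\ell-1}$, and computes
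$$\big(\sigma_i^\ell\ \ \ (c_i^\ell)^T\big)=(v_i^\ell)^T(B_i\ \ {-d_i})Z_i^{\ell-1},\qquad \mu_i^\ell=\frac{c_i^\ell+w_i^\ell}{\sigma_i^\ell},\qquad Z_i^\ell=Z_i^{\ell-1}\begin{pmatrix}-(\mu_i^\ell)^T\\I_{p+1-\ell}\end{pmatrix},\tag{5}$$
where $\sigma_i^\ell$ is a scalar. For $\xi\in\mathbb R^{p-q}$, let $\Phi_i(\xi)$ consist of the first $p$ entries of $Z_i^q\binom{\xi}{1}$. The agent then computes
$$\mu_i^{q+1}=\operatorname*{argmin}_{\xi:\ \Phi_i(\xi)\in\Omega_i}\big\{f_i(\Phi_i(\xi))-\langle w_i^{q+1},\xi\rangle\big\},\qquad x_i=\Phi_i(\mu_i^{q+1}).\tag{6}$$
If (6) is infeasible, it omits $\Omega_i$ in that iteration. Finally, one exchange updates all blocks:
$$w_i^+=w_i+\tfrac12\sum_ja_{ij}(\mu_j-\mu_i).\tag{7}$$
The message has $\sum_{\ell=1}^{q+1}(p+1-\ell)=m^*$ entries.

The last $p+2-\ell$ rows of $Z_i^{\ell-1}$ form an identity matrix. Its first column therefore has a one in position $\ell$ and zeros below. Consequently
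$$\sigma_i^\ell=(v_i^\ell)^TB_i'v_i^\ell\ge1$$
in every state. Likewise, the last $p-q$ entries of $\Phi_i(\xi)$ equal $\xi$, so $f_i\circ\Phi_i$ is 1-strongly convex.

**Theorem 3.1** *Under Assumptions 2.1 and 2.4, run (5)–(7) from any state with $\sum_iw_i=0$.*

*(a) If all $\Omega_i=\mathbb R^p$, every $x_i(k)$ converges exponentially to the solution of (3).*

*(b) If the $\Omega_i$ are compact and convex, and an interior point of their intersection satisfies the shared equations, every $x_i(k)$ converges to the solution of (3).*

*(c) For quadratic data without set constraints, the algorithm is a protocol with $m^*$ variables that is tuning-free on $\Theta$.*

*Proof:* See Appendix A.1. ∎

### 3.2 COMPARISON WITH UNDIRECTED GRAPHS

The next statement is a consequence of standard primal-dual splitting (Vũ, 2013). We include it to make the comparison within one model.

**Proposition 3.2** *There is a protocol on $\Theta$ with $p+q$ variables that satisfies (E) and (S) on every symmetric network.*

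*Proof:* See Appendix A.2. ∎

## 4 LOWER BOUND FOR ALL SMOOTH TUNING-FREE PROTOCOLS

Fix a tuning-free protocol with $m$ variables. Write $\mathcal E_1$ for the set $\mathcal E$ of the one-agent network.

### 4.1 EQUILIBRIUM ANALYSIS

Call $\eta_0,\eta_1\in\mathcal E_1$ *compatible* if they have the same message and, on every network, every configuration with entries in $\{\eta_0,\eta_1\}$ belongs to $\mathcal E$. Write $S_j$ for the matrix $S$ of the data in $\eta_j$.

An agent with a short message can change some of its data without its neighbors noticing. The first proposition finds such a change with a particular spectral effect.

**Proposition 4.1** *If $m<m^*$, there is a compatible pair for which $S_0^{-1}S_1$ has a non-real eigenvalue.*

*Proof:* See Appendix A.3. ∎

### 4.2 STABILITY ANALYSIS

As motivation, slow disturbances travel around a directed ring as waves, and a non-real wave speed produces growth. The second proposition turns stability on rings into a restriction on the data, whatever the protocol's internal structure.

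**Proposition 4.2** *For every compatible pair, all eigenvalues of $S_0^{-1}S_1$ are real.*

*Proof:* See Appendix A.4. ∎

**Theorem 4.3** *For every nonempty open $\Theta'\subseteq\Theta$, the least number of variables of a protocol (4) that is tuning-free on $\Theta'$ is*
$$m^*(p,q)=p+pq-\frac{q(q+1)}2 .$$

*Proof:* Propositions 4.1 and 4.2 exclude $m<m^*$. Theorem 3.1(c) attains $m^*$. ∎

In particular, within this class, a message of the size of the relative state suffices if and only if $q=0$ or $p=1$.

## 5 NUMERICAL ILLUSTRATION

The table evaluates the proved bounds. It does not report simulations.

| $p$ | $q$ | Undirected graphs, sufficient | Balanced directed graphs, necessary and sufficient |
|---|---|---|---|
| 100 | 0 | 100 | 100 |
| 100 | 1 | 101 | 199 |
| 100 | 10 | 110 | 1045 |
| 100 | 100 | 200 | 5050 |

## 6 CONCLUSION

For quadratic data in $\Theta$, smooth tuning-free optimal consensus needs exactly as many communicated variables as Gaussian elimination uses. Neither nonlinearity nor additional memory lowers this number. The lower bound does not cover nonsmooth protocols, agent identifiers, network-dependent or aperiodic gains, or protocols that are correct only for data fixed from the start.

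## A APPENDIX

### A.1 PROOF OF THEOREM 3.1

Put $\hat B=\sum_i(B_i\ \ {-d_i})$. We show by induction that the $Z_i^\ell(k)$ converge exponentially to a common matrix $Z^\ell$, and that the first $\ell$ rows of $\hat BZ^\ell$ vanish.

Assume this for $\ell-1$. Then $\sigma_i^\ell$ and $c_i^\ell$ converge exponentially to limits $\sigma_i\ge1$ and $c_i$. Lemma 2.3 with $g_i(\xi)=\frac12\sigma_i\|\xi\|^2-c_i^T\xi$ shows that
$$\mu_i^\ell\to\frac{\sum_jc_j}{\sum_j\sigma_j}$$
exponentially. The common limit of the $v_i^\ell$ has a one in position $\ell$ and zeros below. Hence $(\sum_j\sigma_j,\ \sum_jc_j^T)$ is row $\ell$ of $\hat BZ^{\ell-1}$. By (5), row $\ell$ of $\hat BZ^\ell$ vanishes, completing the induction.

Thus the coefficients of $\Phi_i$ converge exponentially to those of an injective affine map $\Phi$ into the solution set of the shared equations. Since $\sum_iB_i$ has rank $q$, this map is onto that set. If $q=p$, parts (a) and (b) follow. Otherwise let $g_i$ be $f_i\circ\Phi$ plus the indicator of $\Phi^{-1}(\Omega_i)$. Define $\varphi_i$ and $V$ as in Lemma 2.3, and drop the superscript $q+1$.

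**Part (a).** Strong convexity gives
$$\|\mu_i-\varphi_i(w_i)\|\le\big\|\nabla(f_i\circ\Phi_i-f_i\circ\Phi)(\varphi_i(w_i))\big\|\le C\rho^k(1+\|w_i\|).$$
Lemma 2.3 applies.

**Part (b).** Let $\Phi(\xi^\circ)$ be the interior point. For large $k$, problem (6) is feasible, and the sets $\Phi_i^{-1}(\Omega_i)$ and $\Phi^{-1}(\Omega_i)$ lie in a fixed ball. In particular, $\|w(k)\|=O(k)$. Moving a point of either set a fraction $C\rho^k$ toward $\xi^\circ$ puts it in the other set.

On that ball, the objective in (6) and its version with $\Phi$ differ by $O(\rho^k)$ and are $O(k)$-Lipschitz. Comparing their minimizers by strong convexity gives $\|\mu_i-\varphi_i(w_i)\|^2=O(k\rho^k)$. These errors are summable in norm.

The function $V$ is Lipschitz and still satisfies (2). It is coercive on $\sum_iw_i=0$, because $g_i^*(w_i)\ge\langle w_i,\xi^\circ\rangle+c\|w_i\|-C$ for some $c>0$. Therefore $w(k)$ is bounded and $L\varphi(w(k))\to0$. At any limit point, the $\varphi_i(w_i)$ have a common value $\xi$, with $w_i\in\partial g_i(\xi)$ and $\sum_iw_i=0$. So $\xi$ is the unique minimizer of $\sum_ig_i$.

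**Part (c).** The maps are smooth, and (7) preserves $\sum_iw_i=0$ when the data change. Part (a) gives (E).

The quantity $\kappa=(\sum_iw_i,\theta)$ is conserved by $\Psi$. At a fixed point, the Jacobian along a level set of $\kappa$ is block triangular in $\ell$. Each diagonal block is the iteration of Lemma 2.3 for quadratic $g_i$, so its spectral radius is less than one.

The implicit function theorem gives a smooth family of locally unique fixed points $e(\kappa)$, with
$$\|\Psi^k(\eta)-e(\kappa(\eta))\|\le C\rho^k\|\eta-e(\kappa(\eta))\|$$
nearby. The map $\eta\mapsto\eta-e(\kappa(\eta))$ is locally Lipschitz and vanishes at nearby fixed points. This proves (S). ∎

### A.2 PROOF OF PROPOSITION 3.2

Send $\xi_i=(x_i,\lambda_i)$. Let $M_i=\begin{pmatrix}H_i&B_i^T\\-B_i&0\end{pmatrix}$ and $\tilde r_i=(b_i,-d_i)$. Starting from zero, iterate in stacked form
$$\xi^+=(I+M)^{-1}\big(\xi+\tilde r+w-\tfrac12L\xi\big),\qquad w^+=w-\tfrac14L\xi .$$
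With $J=L^{1/2}$, $w=-Jv$ and $v^+=v+\frac14J\xi$, this becomes
$$\begin{pmatrix}I&J\\J&4I\end{pmatrix}\begin{pmatrix}\xi-\xi^+\\v-v^+\end{pmatrix}=\begin{pmatrix}M\xi^+-\tilde r+Jv^+\\-J\xi^+\end{pmatrix}.$$
The matrix on the left is positive definite because $\|L\|\le2$. The right side is an affine monotone map with a zero. So this is a convergent proximal point iteration.

On $\sum_iw_i=0$, the fixed point $(\xi,w)$ is unique and solves the optimality system. This gives (E). It also shows that the linear part has spectral radius less than one on that subspace, so (S) follows as in Appendix A.1. ∎

### A.3 PROOF OF PROPOSITION 4.1

Steps 1 and 2 do not use the hypothesis $m<m^*$.

**Step 1: linear response.** Take $e\in\mathcal E$ and a bounded neighborhood $U$ as in (S). The convergence is uniform, so $\Psi^\infty$ is continuous on $U$. It maps $U\cap\overline{\mathcal R}$ into $\mathcal E$. Approximating $e$ by points of $\mathcal R$ and using (E) shows that all outputs at $e$ are correct.

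At any fixed point $e'\in U$, (S) gives
$$\|\Psi^k(e'+\delta)-\Psi^\infty(e'+\delta)\|\le C\rho^k\|\delta\|.$$
Hence $\|D\Psi(e')^k-D\Psi(e')^{k'}\|\le C(\rho^k+\rho^{k'})$. The powers converge to a projection $P(e')$, which is also the derivative of $\Psi^\infty$ at $e'$. All eigenvalues of $D\Psi(e')$ other than $1$ have modulus at most $\rho$. The spectral projection for the circle $|\lambda-1|=(1-\rho)/2$ therefore extends $P$ smoothly to a neighborhood of $e$.

Changing only the data preserves $\overline{\mathcal R}$. For $e'\in\mathcal E\cap U$ and any data direction $v$, we thus have
$$\Psi^\infty(e'+\varepsilon(0,v))=e'+\varepsilon P(e')(0,v)+o(\varepsilon)\in\mathcal E .$$
This has two consequences.

(I) By Lemma 2.2(a), for smooth $v(\tau)$ the flow $\dot\eta=P(\eta)(0,v(\tau))$ locally preserves $\mathcal E$, in both time directions.

(II) For each agent $j$, with output $x_j(\eta)$,
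$$Dx_j(e)P(e)(0,v)=Dx^*\Big(\sum_i\theta_i\Big)\sum_iv_i .$$
The left side is the limit of that agent's output in the linearized network after a step $v$ in the data.

**Step 2: silent directions.** At $\eta=(z,\theta)\in\mathcal E_1$, linearize one agent with $y$ treated as an input. The transfer matrices from $y$ to $\mu$, from $\theta$ to $\mu$, and from $y$ to $x$ are
$$\begin{aligned}T(\zeta)&=h_y+h_z(\zeta I-F_z)^{-1}F_y,\\ N(\zeta)&=h_\theta+h_z(\zeta I-F_z)^{-1}F_\theta,\\ R(\zeta)&=O_y+O_z(\zeta I-F_z)^{-1}F_y .\end{aligned}\tag{8}$$
Let $J=mn_z$. Let $\mathcal V(\eta)$ be the space of real polynomial vectors $V$ of degree at most $J$ with $NV\equiv0$. Define $\mathcal K(\eta)=\{V(1):V\in\mathcal V(\eta)\}$.

The matrix $\det(\zeta I-F_z)N(\zeta)$ is polynomial of degree at most $n_z$. Counting coefficients gives
$$\dim\mathcal V\ge n_\theta(J+1)-m(J+n_z+1)>(n_\theta-m-1)(J+1).$$
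The first nonzero Taylor coefficient at $1$ of any $V\in\mathcal V$ lies in $\mathcal K$, since $V$ can be divided by the corresponding power of $\zeta-1$. Thus $\dim\mathcal V\le(J+1)\dim\mathcal K$, and
$$\dim\mathcal K(\eta)\ge n_\theta-m.\tag{9}$$

Take $v=V(1)$ with $V=\sum_{l=0}^JV_l\zeta^{J-l}\in\mathcal V(\eta)$. Apply the data variation $\delta\theta(k)=\sum_{l\le k}V_l$, with $\delta z(0)=0$ and $\delta y\equiv0$. Since $NV=0$, we get $\delta\mu\equiv0$.

Now let $\eta_1,\dots,\eta_n\in\mathcal E_1$ have equal messages, and let $v_i\in\mathcal K(\eta_i)$. Then $e=(\eta_1,\dots,\eta_n)$ is a fixed point on every network. The variations just constructed solve the linearized equations of that network, because all messages and inputs have zero variation. Each also solves the linearized one-agent network. Let $P_1$ denote $P$ for one agent. Whenever $D\Psi(e)^k$ converges, passing to the limit gives
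$$P(e)(0,v)=\big(P_1(\eta_i)(0,v_i)\big)_{i=1}^n.\tag{10}$$
The one-agent limit also shows that the message has zero derivative in the direction $P_1(\eta_i)(0,v_i)$.

Agents with identical data sequences have identical trajectories. Hence $(\eta,\dots,\eta)\in\mathcal E$ on every network, for every $\eta\in\mathcal E_1$. Take two agents at $\eta$ and apply a silent variation to the first. The output variation of the second is zero. By (II) and $x^*(2\theta)=x^*(\theta)$,
$$\mathcal K(\eta)\subseteq\ker Dx^*(\theta).\tag{11}$$
The right side has dimension $n_\theta-p$. In particular, $m\ge p$.

**Step 3: a regular base point.** The set $\mathcal E_1$ is nonempty by (E). Choose a smooth submanifold $\mathcal M\subseteq\mathcal E_1$ of largest possible dimension. Every vector $P_1(\eta)(0,v)$ with $\eta\in\mathcal M$ is tangent to $\mathcal M$. Otherwise, flowing a piece of $\mathcal M$ along this field would give, by (I), a submanifold of $\mathcal E_1$ of larger dimension.

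The space $\mathcal V(\eta)$ is the kernel of a matrix that depends smoothly on $\eta$. Choose $\eta_0=(z_0,\theta_0)\in\mathcal M$ where this matrix has maximal rank. Near $\eta_0$, the kernels form a smooth bundle over $\mathcal M$. So every $v_0\in\mathcal K(\eta_0)$ extends to a smooth selection $v(\eta)\in\mathcal K(\eta)$.

**Step 4: counting directions.** The matrix $S_0$ has $p$ positive and $q$ negative eigenvalues. Write $S_0=U^T\operatorname{diag}(I_p,-I_q)U$ with $U$ invertible. Consider the matrices
$$\delta S=U^T\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}U,\qquad Y\in\mathbb R^{p\times q},$$
whose lower right $q\times q$ block is zero. They are variations of $(H,B)$, and they form a space of dimension at least $pq-q(q+1)/2=m^*-p$. For $Y\ne0$, the matrix $S_0^{-1}\delta S$ is similar to a nonzero real skew-symmetric matrix. It therefore has a non-real eigenvalue.

Complete each $\delta S$ by $\delta r=\delta S\,S_0^{-1}r(\theta_0)$. This gives a subspace $\mathcal S\subseteq\ker Dx^*(\theta_0)$. If $m<m^*$, then (9) yields
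$$\dim\mathcal K(\eta_0)+\dim\mathcal S>n_\theta-p.$$
By (11), there is a nonzero $v_0\in\mathcal K(\eta_0)\cap\mathcal S$.

**Step 5: a finite silent change.** Extend $v_0$ as in Step 3. Let $\eta(\tau)\in\mathcal M$ solve $\dot\eta=P_1(\eta)(0,v(\eta))$ with $\eta(0)=\eta_0$. Its message is constant by Step 2, and $\dot\theta(0)=v_0$. Hence
$$\tau^{-1}\big(S_0^{-1}S(\theta(\tau))-I\big)\to S_0^{-1}\delta S .$$
Fix a small $\tau_1>0$ for which $S_0^{-1}S(\theta(\tau_1))$ has a non-real eigenvalue, and put $\eta_1=\eta(\tau_1)$.

It remains to prove compatibility. On any network, place any subset of the agents at $\eta(\tau)$ and the others at $\eta_0$. Call this fixed point $e(\tau)$. The set of $\tau\in[0,\tau_1]$ with $e(\tau)\in\mathcal E$ is closed and contains $0$. Near any point of this set, Step 1 applies to the fixed points $e(\tau)$. By (10), they form an integral curve of a field of the form in (I). So the set is also open in $[0,\tau_1]$, and it contains $\tau_1$. ∎

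### A.4 PROOF OF PROPOSITION 4.2

An agent at $\eta_j$ is said to have type $j$. Let $T_j,N_j,R_j$ be its matrices (8). Let $\mathcal D$ be the connected region $|\zeta|>1$ with the eigenvalues of the two matrices $F_z$ removed. Each $T_j(\infty)=h_y$ is strictly lower triangular. We write $\zeta=1+s$ and $\mathrm i=\sqrt{-1}$.

**Step 1: stability on rings.** Let $\Pi(\zeta)$ be a nonempty product of $T_0(\zeta)$ and $T_1(\zeta)$. Suppose it has a root of unity as an eigenvalue at some $\zeta\in\mathcal D$. Then a power of $\Pi(\zeta)$ has eigenvalue one. The directed ring with the corresponding sequence of types has a linearized solution proportional to $\zeta^k$.

The state of this solution is nonzero, since zero states force zero messages by the triangularity of $h_y$. The ring's configuration lies in $\mathcal E$ by compatibility. This contradicts the convergence of $D\Psi^k$.

So $\det(\omega I-\Pi(\zeta))$ has no zero in $\mathcal D$ when $\omega$ is a root of unity. By Hurwitz's theorem, the same holds for all $|\omega|=1$, since the value at infinity is $\omega^m\ne0$. The eigenvalues of $\Pi$ thus never cross the unit circle, and they tend to zero at infinity. By Lemma 2.2(b), for each $\zeta\in\mathcal D$ and $\delta>0$ there is a norm with
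$$\|T_0(\zeta)\|,\ \|T_1(\zeta)\|\le1+\delta.\tag{12}$$

**Step 2: exactness as a polynomial identity.** For $t=(t_{jk})$, with $j\in\{0,1\}$ and $1\le k\le m+1$, define
$$K(t,s)=\sum_{j,k}t_{jk}\big(I-T_j(1+s)^k\big),\qquad S[t]=\sum_{j,k}k\,t_{jk}S_j .$$
Let $B[t]$ be the lower left block of $S[t]$. At infinity, $\det K=(\sum t_{jk})^m$. Hence there are an integer $\nu$ and a nonzero homogeneous polynomial $\chi$ with
$$\det K(t,s)=s^\nu\chi(t)+O(s^{\nu+1}),\tag{13}$$
locally uniformly in complex $t$.

For positive integers $t_{jk}$, take $t_{jk}$ directed paths of $k$ agents of type $j$. Let the first agent of every path receive the uniform average of the last agents of all paths. This is a network.

Apply a step in $r=(b,d)$ to one type-0 agent that forms a path by itself. Let $N$ be the corresponding block of $N_0$. The transform $\hat y$ of the common input to the first agents satisfies $K\hat y=N\widehat{\delta r}$. Observe the first agent of a type-0 path of length two. Its output has transform $R_0\hat y$. By (II) and Abel's theorem,
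$$\lim_{s\downarrow0}R_0K(t,s)^{-1}N=(I\ \ 0)\,S[t]^{-1}.$$

Let $W(t)$ be the coefficient of $s^\nu$ in the Laurent series of $R_0\operatorname{adj}(K)N$. It is polynomial in $t$. Multiplying the last limit by $s^{-\nu}\det K\to\chi(t)$ gives $W(t)=\chi(t)(I\ \ 0)S[t]^{-1}$. Therefore
$$W(t)S[t]=\chi(t)(I\ \ 0),\qquad B[t]W(t)=\chi(t)(0\ \ I).$$
These polynomial identities hold at all positive integer points, and hence for all complex $t$.

Suppose that $\chi(t)\ne0$ and $S[t]\binom{x}{\lambda}=0$. The first identity gives $x=0$, so $B[t]^T\lambda=0$. The second then gives $\lambda=0$. Thus
$$\chi(t)\ne0\quad\Longrightarrow\quad S[t]\text{ is invertible}.\tag{14}$$

**Step 3: eigenvalues near one.** Choose $t^\circ$ with positive entries summing to one and $\chi(t^\circ)\ne0$. Put
$$G=\sum_{j,k}t^\circ_{jk}T_j^k=I-K(t^\circ,s).$$
Let $X$ be any of $T_0,T_1,G$. By (12), its spectral radius is at most one on $\mathcal D$. The coefficients of its characteristic polynomial are rational and bounded there, so they are analytic at $s=0$. Also $\det(I-X)\not\equiv0$, as its value at infinity shows.

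Every eigenvalue that tends to one therefore has a Puiseux expansion $1-cs^\gamma+o(s^\gamma)$, with $c\neq0$ and rational $\gamma>0$. The spectral bound gives
$$\operatorname{Re}(ce^{\mathrm i\gamma\phi})\ge0\qquad\text{for }|\phi|<\pi/2 .$$
If $\gamma$ were not an integer, the leading coefficients of the conjugate branches would sum to zero. Their real parts above would then vanish for all such $\phi$, which is impossible. So $\gamma$ is an integer, and the inequality forces the expansion to be
$$1-cs+o(s),\qquad c>0.\tag{15}$$

For small $s\ne0$, let $E_X$ be the spectral projection of $X$ for these eigenvalues, and let $\Delta_X=(I-X)E_X$. We use the subscript $j$ for $X=T_j$. Comparing (15) with (13) at $t^\circ$ gives $\operatorname{rank}E_G=\nu$.

Factor $(\lambda-1)\det(\lambda I-T_j)$ into two monic polynomials with coefficients analytic in $s$, the first containing exactly the roots that tend to one. Let $Q_j(\lambda,s)$ be the polynomial of degree at most $m$ that is congruent to $1$ modulo the first factor and to $0$ modulo the second. Its coefficients are analytic, $Q_j(1,s)=1$, and $Q_j(T_j,s)=E_j$. We can therefore write
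$$(1-\lambda)Q_j(\lambda,s)=\sum_{k=1}^{m+1}\pi_{jk}(s)(1-\lambda^k),\qquad\sum_kk\,\pi_{jk}(s)=1 .$$

Fix $\alpha_0,\alpha_1$ with positive imaginary parts, and put $t_{jk}(s)=t^\circ_{jk}+\alpha_j\pi_{jk}(s)$. With the real numbers $\kappa_j=\sum_kk\,t^\circ_{jk}$,
$$K(t(s),s)=I-G+\alpha_0\Delta_0+\alpha_1\Delta_1,\qquad S[t(s)]=\sum_j(\kappa_j+\alpha_j)S_j.\tag{16}$$
We will show that $\chi(t(0))\ne0$.

**Step 4: a limiting norm.** Let $s=\varepsilon^2+\mathrm i\varepsilon$ with $\varepsilon\downarrow0$. For each $\varepsilon$, take the norm (12) with $\delta=\varepsilon^2$. Choose an Auerbach basis, in which this norm lies between the $\ell^\infty$ and $\ell^1$ norms. Express all the $m\times m$ matrices in this basis. Eigenvalues and determinants are unchanged.

Along a subsequence, the norms converge to a norm, and each $X$ converges to a matrix $\bar X$ with $\|\bar X\|\le1$. The projections $E_X$ converge to the spectral projection $\bar E_X$ of $\bar X$ at one. Since $\bar X$ is power bounded, $\bar E_X$ is the Cesàro limit of its powers. So $\|\bar E_X\|\le1$, its range is $\ker(I-\bar X)$, and $\Delta_X\to0$.

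Suppose that $a\ge\varepsilon$, $a\to0$ and $\Delta_X/a\to\Gamma$ along a subsequence. For $\tau\ge0$ and $k=\lfloor\tau/a\rfloor$,
$$X^kE_X=(I-\Delta_X)^kE_X\to e^{-\tau\Gamma}\bar E_X,\qquad\|X^k\|\le(1+\varepsilon^2)^{(m+1)\tau/\varepsilon}\to1 .$$
Thus $e^{-\tau\Gamma}$ has norm at most one on the range of $\bar E_X$.

If $\|\Delta_X\|/\varepsilon$ were unbounded, take $a=\|\Delta_X\|$ along a subsequence with $a/\varepsilon\to\infty$. By (15), the limit $\Gamma=\bar E_X\Gamma\bar E_X$ would be nilpotent and nonzero. Its exponential would be unbounded, a contradiction.

We may therefore assume that $\Delta_X/s\to C_X=\bar E_XC_X\bar E_X$. Taking $a=\varepsilon$ shows that $e^{-\mathrm i\tau C_X}$ has norm at most one on the range of $\bar E_X$ for $\tau\ge0$. On that range, $C_X$ has the positive eigenvalues $c$ of (15), and boundedness makes it diagonalizable. The exponential is then almost periodic in $\tau$, so the bound holds for all real $\tau$.

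We claim that, for a vector $v$ and a linear functional $\psi$,
$$v=\bar E_Xv,\quad\|v\|\le1,\quad\|\psi\|\le1,\quad\psi(v)=1\quad\Longrightarrow\quad\psi(C_Xv)\in(0,\infty).\tag{17}$$
Let $c_0>0$ be the least eigenvalue on the range, and put $u(\omega)=e^{\omega c_0}\psi(e^{-\omega C_X}v)$. This entire function is bounded on $\operatorname{Re}\omega\ge0$ and has modulus at most one on the imaginary axis. By the Phragmén–Lindelöf principle, $|u|\le1$ on the half-plane. Since $u(0)=1$, the derivative $u'(0)=c_0-\psi(C_Xv)$ is real and nonpositive. This proves (17).

**Step 5: the leading coefficient does not vanish.** By (16),
$$K(t(s),s)\big(I-E_G+s^{-1}E_G\big)\to\Lambda:=I-\bar G+C_G+(\alpha_0C_0+\alpha_1C_1)\bar E_G .$$
The second factor on the left has determinant $s^{-\nu}$. Hence $\chi(t(0))=\det\Lambda$.

Suppose that $\Lambda v'=0$ with $v'\ne0$, and put $v=\bar E_Gv'$. If $v=0$, then $(I-\bar G)v'=0$, which gives $v'=v=0$. So we may normalize $\|v\|=1$. Choose $\psi$ with $\|\psi\|=\psi(v)=1$. Replacing $\psi$ by $\psi\bar E_G$, we may also assume that $\psi(I-\bar G)=0$. Then
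$$0=\psi(\Lambda v')=\psi(C_Gv)+\alpha_0\psi(C_0v)+\alpha_1\psi(C_1v).\tag{18}$$

The matrix $\bar G^k$ is a convex combination of products of $\bar T_0$ and $\bar T_1$, and $\bar T_j^k$ has positive weight in it. Every product has norm at most one, and $\psi(\bar G^kv)=1$. Thus $\psi(\bar T_j^kv)=1$ for every $k$, and so $\psi(\bar E_jv)=1$.

Applying (17) to $\bar E_jv$ shows that $\psi(C_jv)>0$ for both $j$. Applying it to $v$ shows that $\psi(C_Gv)$ is real. The right side of (18) therefore has positive imaginary part, a contradiction. Hence $\chi(t(0))\ne0$.

**Step 6: conclusion.** By (14) and (16), $\beta_0S_0+\beta_1S_1$ is invertible whenever $\beta_0$ and $\beta_1$ have positive imaginary parts. If the real matrix $S_0^{-1}S_1$ had a non-real eigenvalue, it would have one, $\beta$, with $\operatorname{Im}\beta<0$. For small $\phi>0$, both $\beta_0=-\beta e^{\mathrm i\phi}$ and $\beta_1=e^{\mathrm i\phi}$ have positive imaginary part, yet
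$$\beta_0S_0+\beta_1S_1=e^{\mathrm i\phi}(S_1-\beta S_0)$$
is singular. Hence all eigenvalues of $S_0^{-1}S_1$ are real. ∎
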